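\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prapplied]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}_{\bm{\theta}}}
\newcommand{\Var}{\operatorname{Var}_{\bm{\theta}}}
\newcommand{\Cov}{\operatorname{Cov}_{\bm{\theta}}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathds{1}}

\begin{document}

\title{Fourier moments of amplitude-embedded quantum neural networks\\
from symmetry and a contour shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The statistics of the Fourier coefficients of a Variational Quantum Circuit
(VQC) show which frequencies the model typically expresses. For non-negative
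amplitude embedding of $d$ features followed by a unitary 2-design, Kang, Sevior
and Usman found the exact mean and variance of these coefficients, and bounded
the variance by a power law in the frequency. Here we give short, self-contained
proofs of both results. The moments follow from the spectral theorem and a sum
rule, with no formula for Haar integrals. The power law follows from Cauchy's
theorem, because the encoded density matrix has norm at most $2$ when each
feature is moved into a complex sector of half-angle $\pi/6$. This argument also
lowers the prefactor of the bound from more than $d^2$ to $4$, and removes the
requirement that some frequency component vanish. The same contour shows that
the power law is attained, so the decay is not exponential at large frequency.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fourier analysis describes a Variational Quantum Circuit (VQC) model by the
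frequencies in its output and the weights that they carry. For angle embedding,
Ref.~\cite{Schuld} identified the frequencies from the spectra of the encoding
Hamiltonians. In Ref.~\cite{Mhiri}, the variance of a coefficient was tied to the
number of ways in which its frequency arises, and was shown to be capable of the
exponential concentration familiar from barren plateaus~\cite{McClean}. In
Ref.~\cite{Sulimov}, worst-case ceilings on the coefficients were obtained from
the matrix-valued Fourier coefficients of the encoded state, an object that we
use as well.

Amplitude embedding was treated by Kang, Sevior and Usman~\cite{KSU}. Their main
result has two parts. The first (their Theorem~2) gives the mean and variance of
every integer-frequency coefficient under a 2-design, in terms of a sum
$\mathrm{I}(\w)$ of squared oscillatory integrals. Its proof expands the second
moment over eight indices and contracts them with the Weingarten formula. The
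second (their Corollary~2) is a power-law bound on $\mathrm{I}(\w)$. Its proof
takes one matrix entry at a time, separates the variables by a Laplace transform,
and integrates by parts. It then estimates three types of one-dimensional factor,
at zero and non-zero frequency and for small and large Laplace parameter. The
last integral converges only if some component of $\w$ is zero.

The first proof can be shortened by quoting a known second-moment identity, such
as the two-copy twirl~\cite[Corollary~13]{Mele} or the variance formula
of Ref.~\cite[Eq.~(14)]{Ragone}. That moves the work into the quoted result. In
Ref.~\cite{Ragone} it is done with the invariant theory of Lie algebras. In
Ref.~\cite{Mele} it is done by classifying the operators that commute with every
$U\otimes U$, by Schur--Weyl duality or by hand, and then solving a linear
system. For the second part we know of no proof other than that of
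Ref.~\cite{KSU}.

In this work we prove both parts directly, by treating the Fourier coefficient of
the encoded state as a single matrix. For the moments, we diagonalize its
Hermitian and anti-Hermitian parts, after which symmetry leaves one unknown
constant. For the bound, we bend each interval of integration into two sides of a
triangle and take absolute values. The tools are classical. Fixing an invariant
form by summing over a basis is the usual last step in proving the Schur
orthogonality relations, and our computation with eigenvalues is the one used for
the variance of a linear permutation statistic~\cite{WW}. Deforming an
oscillatory integral one variable at a time belongs to the method of steepest
descent~\cite{HV1,HV2}. Our contribution is their application here, and in
particular the choice of a sector on which the encoded state stays bounded
independently of its dimension.

Section~\ref{sec:prelim} sets up the model and its Fourier coefficients. We state
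the moments in Section~\ref{sec:moments}, the power law and its sharpness in
Section~\ref{sec:decay}, and the consequence for noisy circuits in
Section~\ref{sec:noise}. Section~\ref{sec:discussion} concludes, and
Appendix~\ref{app:proofs} contains all proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Variational quantum circuit models}

We use the model of Ref.~\cite{KSU}. It has $n\ge1$ qubits and $d=2^n$ features,
although the proofs need only $d\ge2$. A non-zero input
$\bm{x}\in D=[0,2\pi]^d$ is encoded as the pure state
\begin{equation}\label{eq:rho}
  \rho(\bm{x})=\frac{\bm{x}\bm{x}^{T}}{\bm{x}^{T}\bm{x}} .
\end{equation}
A trainable unitary $W=W(\bm{\theta})$ with any number of layers is applied, and
a Hermitian observable $O$ is measured. The output is
\begin{equation}\label{eq:model}
  f_{\bm{\theta}}(\bm{x})=\tr\bigl(W^{\dagger}OW\rho(\bm{x})\bigr).
\end{equation}

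The parameters $\bm{\theta}$ are random. We call $W$ a \emph{2-design} if, for
$t=1,2$, every polynomial that is homogeneous of degree $t$ in the entries of $W$
and of degree $t$ in their conjugates has the same average as under the Haar
measure on $\mathrm{U}(d)$. The only property of the Haar measure that we use is
its invariance under $W\mapsto WV$ for a fixed unitary $V$. For a complex random
variable $c$ we write $\Var(c)=\E|c-\E c|^2$, and $\|\cdot\|_F$ denotes the
Frobenius norm.

\subsection{Fourier analysis of the encoded state}

For $\w\in\mathbb{R}^d$, the quantities of interest are
\begin{align}
  c_{\w}(\bm{\theta})&=\frac{1}{(2\pi)^d}\int_D
     f_{\bm{\theta}}(\bm{x})\,e^{i\w\cdot\bm{x}}\,\dd\bm{x},
     \label{eq:c}\\
  \mathrm{I}(\w)&=\sum_{j,k=1}^{d}\left|\int_D
     \frac{x_jx_k}{\|\bm{x}\|_2^2}\,e^{-i\w\cdot\bm{x}}\,\dd\bm{x}\right|^2 .
     \label{eq:I}
\end{align}
Both are expressed by the $d\times d$ matrix
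\begin{equation}\label{eq:R}
  R_{\w}=\frac{1}{(2\pi)^d}\int_D\rho(\bm{x})\,e^{i\w\cdot\bm{x}}\,\dd\bm{x}.
\end{equation}
Indeed, by linearity and because $\rho(\bm{x})$ is real,
\begin{equation}\label{eq:dictionary}
  c_{\w}=\tr(W^{\dagger}OWR_{\w}),\qquad
  \frac{\mathrm{I}(\w)}{(2\pi)^{2d}}=\|R_{\w}\|_F^2 .
\end{equation}
Since $\tr\rho(\bm{x})=1$, we also have $\tr R_{\w}=\delta_{\w}^0$ for
$\w\in\mathbb{Z}^d$, where $\delta_{\w}^0$ is $1$ at $\w=0$ and $0$ otherwise.

\section{Results}\label{sec:results}

Theorems~\ref{thm:moments} and~\ref{thm:decay} together contain the main result
of Ref.~\cite{KSU}. The two corollaries are by-products and are not needed for
it.

\subsection{Analytic moments of the Fourier coefficients}\label{sec:moments}

The observable enters the variance only through
\begin{equation}\label{eq:kappa}
  \kappa=\frac{1}{d^2-1}\left(\|O\|_F^2-\frac{\tr(O)^2}{d}\right),
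\end{equation}
which is positive unless $O$ is a multiple of the identity.

\begin{theorem}[Noiseless moments; Theorem~2 of Ref.~\cite{KSU}]
\label{thm:moments}
In the model of Eq.~\eqref{eq:model}, let $O$ be any Hermitian observable and let
$W$ be a 2-design. Then, for every $\w\in\mathbb{Z}^d$,
\begin{align}
  \E(c_{\w})&=\frac{\tr(O)}{d}\,\delta_{\w}^0,\label{eq:mean}\\
  \Var(c_{\w})&=\kappa\left[\frac{\mathrm{I}(\w)}{(2\pi)^{2d}}
      -\frac{\delta_{\w}^0}{d}\right].\label{eq:var}
\end{align}
The proof is given in Appendix~\ref{app:moments}.
\end{theorem}

Equation~\eqref{eq:var} is the formula of Ref.~\cite{KSU} with its
$\delta_{\w}^0$ terms collected, since their total coefficient there is
\begin{equation}
  \frac{\tr(O)^2-\|O\|_F^2/d}{d^2-1}-\frac{\tr(O)^2}{d^2}=-\frac{\kappa}{d}.
\end{equation}
The proof uses the integrality of $\w$ only to evaluate $\tr R_{\w}$. It
therefore covers every real frequency, if $\delta_{\w}^0$ is replaced by
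$\tr R_{\w}$ in the mean and by $|\tr R_{\w}|^2$ in the variance.

\subsection{Power-law decay in the frequency}\label{sec:decay}

Write $S=\{l:\omega_l\ne0\}$ for the support of $\w$, and $s=|S|$.

\begin{theorem}[Upper bound on $\mathrm{I}(\w)$]\label{thm:decay}
For every $\w\in\mathbb{R}^d$,
\begin{equation}\label{eq:decay}
  \mathrm{I}(\w)\le4\,(2\pi)^{2d}\left(\frac{2}{\pi}\right)^{2s}
  \prod_{l\in S}|\omega_l|^{-2}.
\end{equation}
The proof is given in Appendix~\ref{app:decay}.
\end{theorem}

Corollary~2 of Ref.~\cite{KSU} is this inequality for $s<d$, with the larger
number $d^2\bigl(1+\frac{2}{d-s}\bigr)^2$ in place of $4$. It is thus implied by
Theorem~\ref{thm:decay}. Combining the two theorems, every non-zero
$\w\in\mathbb{Z}^d$ satisfies
\begin{equation}\label{eq:varbound}
  \Var(c_{\w})\le4\kappa\prod_{l\in S}\frac{4}{\pi^2\omega_l^2}
  \le\frac{16\,\kappa}{\pi^2\|\w\|_\infty^{2}} .
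\end{equation}
A traceless Pauli observable has $\kappa=d/(d^2-1)$. Its variance is then at most
an absolute constant times $2^{-n}\|\w\|_\infty^{-2}$, so one bound shows the
suppression in both the qubit number and the frequency.

Within the range of frequencies sampled, the numerical data of Ref.~\cite{KSU}
suggested exponential decay. The next result shows that this trend does not
continue.

\begin{corollary}[Sharpness of the power law]\label{cor:sharp}
In the setting of Theorem~\ref{thm:moments}, suppose that $\kappa>0$, and fix $S$
with $1\le s<d$. There are $b,N>0$ such that
\begin{equation}\label{eq:lower}
  \Var(c_{\w})\ge b\prod_{l\in S}|\omega_l|^{-2}
\end{equation}
for all $\w\in\mathbb{Z}^d$ with support $S$ and $\min_{l\in S}|\omega_l|\ge N$.
The proof is given in Appendix~\ref{app:sharp}.
\end{corollary}

For example, the variance at $\w=(k,0,\dots,0)$ has exact order $k^{-2}$ as
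$k\to\infty$.

\subsection{Noisy Fourier coefficients}\label{sec:noise}

Suppose that a channel $\sigma\mapsto\sum_{k=1}^Kp_kE_k\sigma E_k^{\dagger}$, with
unitaries $E_k$ and probabilities $p_k$, acts $Q$ times in the trainable circuit.
An error pattern $\tau\in\{1,\dots,K\}^Q$ has probability
$p_\tau=\prod_jp_{\tau_j}$. It replaces $W$ by a unitary $W_\tau$, whose Fourier
coefficients we denote by $c^{\tau}_{\w}$. The noisy coefficient is
$\tilde c_{\w}=\sum_\tau p_\tau c^{\tau}_{\w}$. Let $v_{\w}$ be the right-hand
side of Eq.~\eqref{eq:var}, and put $q=(\sum_kp_k^2)^Q$.

\begin{corollary}[Moments under unitary Kraus noise]\label{cor:noise}
Let $\w\in\mathbb{Z}^d$ and $\varepsilon\ge0$. Assume that each $W_\tau$ is a
2-design, and that
$|\Cov(c^{\tau}_{\w},c^{\tau'}_{\w})|\le\varepsilon v_{\w}$ whenever
$\tau\ne\tau'$. Then $\tilde c_{\w}$ has the mean in Eq.~\eqref{eq:mean}, and
\begin{equation}\label{eq:noise}
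  \bigl|\Var(\tilde c_{\w})-q\,v_{\w}\bigr|\le\varepsilon(1-q)\,v_{\w}.
\end{equation}
The proof is given in Appendix~\ref{app:noise}.
\end{corollary}

The proof of Theorem~3 of Ref.~\cite{KSU} makes these assumptions with
$\varepsilon=0$. We do not claim that any particular circuit meets them. The
resulting variance $qv_{\w}$ agrees with the one stated there if $\tr(O)=0$ or
$\w\ne0$. In the remaining case the formula stated there has an extra term
$(2q-1)\tr(O)^2/d^2$, which should be removed: for $O=\id$ it would assign the
variance $2q-1$ to the constant $\tilde c_0=1$.

\section{Discussion}\label{sec:discussion}

The Fourier statistics of the amplitude-embedded model rest on two separate
facts. A 2-design treats all orthonormal bases alike, so the variance can see
only the Frobenius norm of the traceless part of $R_{\w}$. The encoded state is
holomorphic and bounded on a product of sectors, so each oscillating feature
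contributes a factor $2/(\pi|\omega_l|)$ to the bound on $\|R_{\w}\|_F$.

The tilt of the contour is what makes the second argument short. The paths of
steepest descent are vertical, and they can meet the zeros of the denominator in
Eq.~\eqref{eq:rho}. Paths at angle $\pi/6$ keep half of the decay rate, and on
them the denominator is at least half of the squared length of the input. No
derivative of $\rho$ is estimated, so its singularity at the origin costs
nothing. This is why the case $s=d$ needs no separate treatment.

\onecolumngrid
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

\begin{proof}
Let $\mathcal{H}$ be the real space of traceless Hermitian $d\times d$ matrices.
It has dimension $d^2-1$ and inner product $\tr(AB)$. The matrix
$X=W^{\dagger}OW-\tr(O)\id/d$ lies in $\mathcal{H}$, and
$\|X\|_F^2=(d^2-1)\kappa$ for every $\bm{\theta}$. For orthonormal vectors $u,v$,
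put
\begin{equation}
  m=\E\bigl[u^{\dagger}Xu\bigr],\qquad
  \alpha=\E\bigl[(u^{\dagger}Xu)^2\bigr],\qquad
  \beta=\E\bigl[(u^{\dagger}Xu)(v^{\dagger}Xv)\bigr].
\end{equation}
These numbers do not depend on $u,v$. Indeed, they equal Haar averages, and any
orthonormal pair is carried to any other by a unitary $V$, which is absorbed by
$W\mapsto WV$.

Let $A\in\mathcal{H}$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors
$u_j$. Then $\tr(XA)=\sum_j\lambda_j\,u_j^{\dagger}Xu_j$ and
$\sum_j\lambda_j=0$, so
\begin{equation}\label{eq:isotropy}
  \E\bigl[\tr(XA)\bigr]=m\sum_j\lambda_j=0,\qquad
  \E\bigl[\tr(XA)^2\bigr]
  =\alpha\sum_j\lambda_j^2+\beta\sum_{j\ne k}\lambda_j\lambda_k
  =(\alpha-\beta)\|A\|_F^2 .
\end{equation}
Summing the second identity over an orthonormal basis of $\mathcal{H}$ gives
$\E\|X\|_F^2=(d^2-1)(\alpha-\beta)$. Hence $\alpha-\beta=\kappa$.

Finally, write the traceless matrix $R_{\w}-\delta_{\w}^0\id/d$ as $A+iB$ with
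$A,B\in\mathcal{H}$. By Eq.~\eqref{eq:dictionary},
\begin{equation}
  c_{\w}=\frac{\tr(O)}{d}\,\delta_{\w}^0+\tr(XA)+i\tr(XB),
\end{equation}
where $\tr(XA)$ and $\tr(XB)$ are real. Equation~\eqref{eq:isotropy} now gives
the mean in Eq.~\eqref{eq:mean} and the variance
\begin{equation}
  \Var(c_{\w})=\kappa\bigl(\|A\|_F^2+\|B\|_F^2\bigr)
  =\kappa\bigl\|R_{\w}-\delta_{\w}^0\id/d\bigr\|_F^2
  =\kappa\bigl(\|R_{\w}\|_F^2-\delta_{\w}^0/d\bigr),
\end{equation}
which is Eq.~\eqref{eq:var}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

\begin{proof}
On the sector $\Sigma=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\pi/6\}$ we have
$\operatorname{Re}(z^2)\ge|z|^2/2$. Therefore Eq.~\eqref{eq:rho}, with no complex
conjugation, defines $\rho(\bm{z})$ for every non-zero $\bm{z}\in\Sigma^d$, and
\begin{equation}\label{eq:sector}
  \|\rho(\bm{z})\|_F=\frac{\sum_l|z_l|^2}{\bigl|\sum_lz_l^2\bigr|}\le2 .
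\end{equation}

For $l\notin S$ let $\Gamma_l=[0,2\pi]$. For $l\in S$ let $\Gamma_l$ be the path
of two segments from $0$ through $a_l=\pi+i\sgn(\omega_l)\pi/\sqrt3$ to $2\pi$.
Together with $[0,2\pi]$ it bounds a triangle in $\Sigma$ with base angles
$\pi/6$. If the other coordinates are fixed in $\Sigma\setminus\{0\}$, the
denominator of $\rho$ has no zero on this closed triangle, so $\rho$ is
holomorphic in $z_l$ on a neighbourhood of it. Cauchy's theorem, applied to one
coordinate at a time, thus gives
\begin{equation}\label{eq:contour}
  R_{\w}=\frac{1}{(2\pi)^d}\int_{\Gamma_1}\!\cdots\!\int_{\Gamma_d}
  \rho(\bm{z})\,e^{i\w\cdot\bm{z}}\,\dd z_d\cdots\dd z_1 .
\end{equation}
Here the points with a zero coordinate form a null set, and
Eq.~\eqref{eq:sector} justifies each change in the order of integration.

For $l\in S$, a point $z\in\Gamma_l$ at distance $r$ from the nearer endpoint has
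$|e^{i\omega_lz}|=e^{-|\omega_l|r/2}$. Hence
\begin{equation}\label{eq:leg}
  \frac{1}{2\pi}\int_{\Gamma_l}|e^{i\omega_lz}|\,|\dd z|
  \le\frac{2}{2\pi}\int_0^{\infty}e^{-|\omega_l|r/2}\,\dd r
  =\frac{2}{\pi|\omega_l|}.
\end{equation}
For $l\notin S$ the left-hand side equals $1$. Taking norms in
Eq.~\eqref{eq:contour} gives
$\|R_{\w}\|_F\le2\prod_{l\in S}2/(\pi|\omega_l|)$. By
Eq.~\eqref{eq:dictionary}, the square of this inequality is
Eq.~\eqref{eq:decay}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

\begin{proof}
Choose $j\notin S$, and let $\bm{y}=(y_l)_{l\notin S}$ denote the coordinates
that stay real in Eq.~\eqref{eq:contour}. For $l\in S$ let $\mu_l$ be the complex
measure $i\omega_le^{i\omega_lz}\,\dd z$ on $\Gamma_l$. Then
\begin{equation}\label{eq:entry}
  (R_{\w})_{jj}\prod_{l\in S}(i\omega_l)
  =\frac{1}{(2\pi)^d}\int_{[0,2\pi]^{d-s}}
  \left[\int\frac{y_j^2}{\|\bm{y}\|_2^2+\sum_{l\in S}z_l^2}
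  \prod_{l\in S}\dd\mu_l(z_l)\right]\dd\bm{y}.
\end{equation}
By Eq.~\eqref{eq:leg} each $\mu_l$ has total variation at most $4$, so by
Eq.~\eqref{eq:sector} the bracket has modulus at most $2\cdot4^s$.

Let $\min_{l\in S}|\omega_l|\to\infty$ through integer frequencies. The two
segments of $\Gamma_l$ have $\mu_l$-masses $e^{i\omega_la_l}-1\to-1$ and
$1-e^{i\omega_la_l}\to1$. For each $r>0$, the variation of $\mu_l$ at distance
more than $r$ from both endpoints is at most $4e^{-|\omega_l|r/2}\to0$. So
$\mu_l$ concentrates to a mass $-1$ at $0$ and a mass $+1$ at $2\pi$. For
$y_j>0$ the integrand is continuous on $\Sigma^s$, and the bracket therefore
tends to its alternating sum over the corners $\{0,2\pi\}^s$,
\begin{equation}
  \sum_{k=0}^{s}\binom{s}{k}\frac{(-1)^{s-k}\,y_j^2}{\|\bm{y}\|_2^2+4\pi^2k}
  =(-1)^s\,y_j^2\int_0^{\infty}e^{-t\|\bm{y}\|_2^2}
  \bigl(1-e^{-4\pi^2t}\bigr)^s\,\dd t .
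\end{equation}
This is non-zero, with sign $(-1)^s$ independent of $\bm{y}$. By dominated
convergence, Eq.~\eqref{eq:entry} has a non-zero limit. Since
$\Var(c_{\w})=\kappa\|R_{\w}\|_F^2\ge\kappa|(R_{\w})_{jj}|^2$ by
Theorem~\ref{thm:moments}, Eq.~\eqref{eq:lower} follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:noise}}\label{app:noise}

\begin{proof}
By Theorem~\ref{thm:moments}, every $c^{\tau}_{\w}$ has the mean in
Eq.~\eqref{eq:mean} and the variance $v_{\w}$. Their convex combination
$\tilde c_{\w}$ has the same mean, and
\begin{equation}
  \Var(\tilde c_{\w})=v_{\w}\sum_\tau p_\tau^2
  +\sum_{\tau\ne\tau'}p_\tau p_{\tau'}\Cov(c^{\tau}_{\w},c^{\tau'}_{\w}).
\end{equation}
Equation~\eqref{eq:noise} follows from $\sum_\tau p_\tau^2=q$ and
$\sum_{\tau\ne\tau'}p_\tau p_{\tau'}=1-q$.
\end{proof}

\twocolumngrid
\end{document}
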